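\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\Dt}{\Delta t}
\newcommand{\rr}{\overline{r}}
\newcommand{\TR}{\textsf{TR$q$NE}}

\title{Trust-region algorithms with relative noise in function values:\\
divergent examples and sharp thresholds for every optimality order}
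\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \TR\ algorithm of Bellavia, Gurioli, Morini and Toint finds an
$\eps$-approximate minimizer of order $q$ in $\calO(\eps^{-(q+1)})$ expected
iterations, assuming in particular that steps accepted on inaccurate function
estimates do not increase the objective on average. We determine how far this
assumption can be relaxed when derivatives and subproblem solutions are exact and
the initial and maximal radii equal one. Let $\mu$ bound the tail expectation of
the estimation error divided by the predicted decrease. The complexity bound
survives if $\mu\le c\,\eps^{a}$, where $a=\frac12,\frac23,1$ for $q=1,2,3$ and
$a=q-3$ for $q\ge4$. For $\mu=C\eps^{a}$ and small $\eps$, we construct uniformly
smooth problems in two or three variables, with bounded unbiased state-dependent
noise, on which the objective tends to $+\infty$ with probability above one half.
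An additional acceptance test of STORM type lowers the exponent to zero for
$q\le3$, but leaves it unchanged for $q\ge4$. Combining this test with a fixed
model degree gives exponent zero for every $q$. We also show that the first-order
algorithm can diverge under subsampling with batch sizes proportional to the
inverse square of the predicted decrease, however large the proportionality
constant.
\end{abstract}

\section{Introduction}

We study trust-region algorithms for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is smooth and the decrease achieved by a trial step is only known up
to a random error, \emph{measured relative to the decrease predicted by the model}.
We have two aims. The first is to find how rare large relative errors must be for
the usual complexity bound to hold. The second is to show by examples that, just
beyond this level, the algorithm can climb for ever.

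If the relative error is always small, every accepted step decreases $f$, and an
$\eps$-approximate minimizer of order $q$ is found in $\calO(\eps^{-(q+1)})$
iterations \cite{CGT20}. Bellavia, Gurioli, Morini and Toint \cite{BGMT} prove the
same bound in expectation for their \TR\ algorithm, in which the error need only
be small with a fixed probability. They add one hypothesis, the last part of their
assumption AS.3, which reads
\begin{equation}\label{signcond}
\E\Big[\one_{\{k\text{ successful, with an inaccurate estimate}\}}
\big(f(x_k)-f(x_{k+1})\big)\ \Big|\ \text{past}\Big]\ge0 .
\end{equation}
This condition involves the objective and the steps as well as the noise. One
would prefer a condition on the noise alone, and \cite[Theorem~2.3]{BGMT} proposes
one: the integral of a tail bound on the error should be at most a fixed fraction
of the predicted decrease.

The closest other results concern the STORM algorithm \cite{CMS,BCMS}. It
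tolerates a fixed probability of failure for $q\in\{1,2\}$, even with random
derivatives, but it measures errors against powers of the radius and does not
switch between model degrees. Following \cite{BSV}, it also rejects a step when
the model's criticality measure is small compared with the radius. We call this a
\emph{size test}. Remark~3.1 of \cite{BCMS} observes that a weaker size test calls,
in that analysis, for more accurate function values. High-probability bounds under
irreducible noise are given in \cite{CBS,SX}. The papers \cite{CBS,SN} also contain
numerical experiments, respectively with adversarial noise and on the failure of
the classical ratio test under errors of fixed absolute size. We know of no earlier
lower bound on the reliability needed when errors scale with the predicted
decrease.

We consider \TR\ and two modifications of it, all with exact derivatives, exact
subproblem solutions, equal tolerances for all orders, and unit initial and maximal
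radius. The noise level $\mu$ is a bound on the tail expectation of the relative
error. Our results are governed by the exponent $a$ of Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $q=1$ & $q=2$ & $q=3$ & $q\ge4$\\ \hline
V1: \TR & $1/2$ & $2/3$ & $1$ & $q-3$\\
V2: \TR\ with a size test & $0$ & $0$ & $0$ & $q-3$\\
V3: size test and fixed degree $q$ & $0$ & $0$ & $0$ & $0$
\end{tabular}
\caption{The exponent $a$.}\label{tab}
\end{table}

\begin{itemize}
\item If $\mu\le c\,\eps^a$, the expected number of iterations is
$\calO(\eps^{-(q+1)})$, without \eqref{signcond} (Theorem~\ref{upper}).
\item Every positive exponent in the table is sharp. For small $\eps$ and
$\mu=C\eps^a$, there are problems and state-dependent errors for which the algorithm
never finds an approximate minimizer, with probability above one half
(Theorem~\ref{lower}). The Lipschitz constants and the initial gap of these
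problems are bounded independently of $\eps$.
\item \TR\ can also fail under identically distributed relative errors
(Theorem~\ref{iid}) and, for $q=1$, under subsampling (Theorem~\ref{sub}). The
latter example contradicts \cite[Theorem~2.3]{BGMT}. It does not contradict the main
complexity theorem of \cite{BGMT}, which assumes \eqref{signcond}.
\end{itemize}
The table thus prices two features that distinguish \TR\ from STORM: the absence
of a size test and the adaptive choice of the degree. The lower bounds concern
these algorithms, not all methods for \eqref{problem}.

Section~\ref{s:alg} describes the algorithms and the noise. The upper bound is
derived in Section~\ref{s:upper} and the matching examples in
Section~\ref{s:lower}. Section~\ref{s:noise} treats particular error distributions
and subsampling, and Section~\ref{s:concl} concludes.

\medskip\noindent
{\bf Basic notations.} We write $\|\cdot\|$ for the Euclidean norm and the tensor
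norms it induces, and $e_i$ for the coordinate vectors. The letters $c$ and $C$
stand for positive constants that may change from line to line. They, and the
constants in $\calO(\cdot)$, depend only on the parameters
$q,\eta,\gamma,\zeta,\tau$ defined below, together with $L$ in
Section~\ref{s:upper} and $\beta$ in Section~\ref{s:lower}. Results of \cite{BGMT}
are numbered as in its arXiv version of December 2021.

\section{Three trust-region methods with randomly perturbed function values}
\label{s:alg}

Fix an integer $q\ge1$. The problem class is that of \cite{BGMT}.
\begin{description}
\item[AS.1] $f\in C^q(\R^n)$, and $\nabla^jf$ is Lipschitz continuous with constant
$L$ for $1\le j\le q$.
\item[AS.2] $f\ge\flow$ on $\R^n$.
\end{description}
For $1\le j\le q$, the Taylor decrement and the optimality measure of degree $j$ are
\[
\Dt_j(x,d)=-\sum_{i=1}^j\frac1{i!}\nabla^if(x)[d]^i,
\qquad
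\phi_j^r(x)=\max_{\|d\|\le r}\Dt_j(x,d).
\]
By AS.1 and Taylor's theorem,
\begin{equation}\label{taylor}
|f(x)-f(x+d)-\Dt_j(x,d)|\le L\|d\|^{j+1}.
\end{equation}
A pair $(x,r)$ of a point and a radius is called a \emph{state}. Given
$\eps\in(0,1)$, it is \emph{optimal} if $x$ is an $(\eps,r)$-approximate minimizer
of order $q$, that is, if
\begin{equation}\label{opt}
\phi_j^r(x)\le\eps\,r^j/j!\qquad(1\le j\le q).
\end{equation}
As in \cite{BGMT}, $N_\eps$ is the first $k$ for which the state $(x_k,r_k)$ of the
algorithm is optimal. We only consider iterations $k<N_\eps$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 2.1: variants V1, V2 and V3}
\begin{description}
\item[Step 0: Initialization.] The data are $x_0$, $\eps$, $\eta\in(0,1)$,
$\gamma>1$ and $\zeta>0$. Put $\nu=\min[\eta/2,(1-\eta)/4]$, $r_0=1$ and $k=0$.
\item[Step 1: Degree.] In V1 and V2, let $j_k$ be the smallest $j\le q$ such that
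\begin{equation}\label{degree}
\phi_j^{r_k}(x_k)>\frac{\eps\,r_k^j}{(1+\nu)\,j!},
\end{equation}
with $j_k=q$ if there is none. In V3, let $j_k=q$.
\item[Step 2: Step.] Let $s_k$ maximize $\Dt_{j_k}(x_k,s)$ over $\|s\|\le r_k$, and
let $m_k$ be the maximum. In V2 and V3, if $m_k<\zeta r_k^{j_k+1}$, declare the
iteration unsuccessful and go to Step~4.
\item[Step 3: Ratio test.] Obtain an estimate $f(x_k)-f(x_k+s_k)+Z_km_k$ of the
decrease, and divide it by $m_k$ to get $\rho_k$. The iteration is successful if and
only if $\rho_k\ge\eta$.
\item[Step 4: Update.] After a success, put $x_{k+1}=x_k+s_k$ and
$r_{k+1}=\min[1,\gamma r_k]$. Otherwise put $x_{k+1}=x_k$ and
$r_{k+1}=r_k/\gamma$. Increase $k$ and return to Step~1.
\end{description}}}
\end{center}

Variant V1 is \TR\ with exact derivatives and, in the notation of \cite{BGMT},
$\eps_j=\eps$ and $\varsigma=\theta=r_0=r_{\max}=1$. For $j_k=1$, the size test of
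Step~2 is the condition $\|\nabla f(x_k)\|\ge\zeta r_k$ of STORM. Note that
$\nu\le1/6$ and that all radii are powers of $1/\gamma$. We call
$(f(x_k)-f(x_k+s_k))/m_k=\rho_k-Z_k$ the \emph{true ratio}.

\subsection{The noise model}

An iteration is \emph{tested} if it reaches Step~3. At other iterations we put
$Z_k=0$. Let $\calA_k$ be the $\sigma$-algebra generated by the run up to the end of
Step~2 of iteration $k$. Fix $\tau$ with $0<\tau<\min[\eta,1-\eta]$, and call
iteration $k$ \emph{accurate} if $|Z_k|\le\tau$. Our only assumption on the
relative errors $Z_k$ is the following.
\begin{description}
\item[AS.N] For all $k<N_\eps$,\quad
$\E\big[\,|Z_k|\,\one_{\{|Z_k|>\tau\}}\mid\calA_k\big]\le\mu$.
\end{description}
It implies that an iteration is inaccurate with conditional probability at most
$\mu/\tau$. The errors may be biased and may depend on the past.

For comparison, assumption AS.3 of \cite{BGMT} has three parts. The first concerns
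the models, and holds here with probability one. The second asks that
$|Z_k|\le2\nu$ with conditional probability at least some $\gamma_*>1/2$. The third
is \eqref{signcond}, in which ``inaccurate'' means $|Z_k|>2\nu$.

\section{Worst-case complexity below the threshold}\label{s:upper}

Large errors can cost $\mu m_k$ in expectation at every tested iteration, whereas
only successful iterations bring a gain. We therefore compare the total decrease
predicted at tested iterations with that predicted at successful ones.

Suppose that AS.1 holds, and consider one realization and a finite $T\le N_\eps$.
Among the iterations $k<T$, let $\calT$, $\calS$ and $\calI$ be the sets of those
that are tested, successful and inaccurate, respectively. Let $\calR$ be the set of
those that are accurate and unsuccessful. In V1 and V2, the failure of \eqref{opt}
forces \eqref{degree} for some $j$, so that
\begin{equation}\label{mlow}
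m_k\ge c\,\eps\,r_k^{j_k}\qquad(k<T).
\end{equation}

\begin{lemma}\label{reject}
If $k\in\calR$, then $m_k\le Cr_k^{j_k+1}$ and $r_k\ge c\,\eps$.
\end{lemma}

\begin{proof}
If $k$ is not tested, then $m_k<\zeta r_k^{j_k+1}$. Otherwise \eqref{taylor} gives
$\eta>\rho_k\ge1-\tau-Lr_k^{j_k+1}/m_k$, and the first bound follows because
$\tau<1-\eta$. In V1 and V2, the second then follows from \eqref{mlow}. In V3,
applying \eqref{taylor} with degrees $j$ and $q$ gives
$\phi_j^{r_k}(x_k)\le m_k+2Lr_k^{j+1}\le Cr_k^{j+1}$ for every $j\le q$. Since
\eqref{opt} fails, $r_k\ge c\,\eps$.
\end{proof}

Define the weights $\omega_k=\eps r_k^q$ in V1, and $\omega_k=r_k^{q+1}$ in V2 and
V3. By \eqref{mlow} or the size test, $m_k\ge c\,\omega_k$ for $k\in\calS$. The
weight starts at a value at most one and stays positive. It loses at least
$(1-1/\gamma)\omega_k$ at an unsuccessful iteration, and gains at most
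$\gamma^{q+1}\omega_k$ at a successful one. Summing these changes, in the manner of
the bounds on sums of radii in \cite{GRVZ}, we find that
\begin{equation}\label{weights}
\sum_{k\in\calR}\omega_k\le C\Big(1+\sum_{k\in\calS}m_k\Big).
\end{equation}

\subsection{Bounding the decrease predicted at rejected steps}

\begin{lemma}\label{amort}
With $a$ as in Table~\ref{tab},\quad
$\displaystyle\sum_{k\in\calT}m_k\le
C\eps^{-a}\Big(1+\sum_{k\in\calS\cup\calI}m_k\Big)$.
\end{lemma}

\begin{proof}
Only the terms with $k\in\calT\cap\calR$ need to be bounded. In V3 they satisfy
$m_k\le C\omega_k$ by Lemma~\ref{reject}, and \eqref{weights} concludes. Consider
now V1 and V2.

\emph{Degrees three and higher.} Here $q\ge3$, and Lemma~\ref{reject} gives
$m_k\le Cr_k^4$ with $c\,\eps\le r_k\le1$. The quotient $r_k^4/\omega_k$ equals
$\eps^{-1}r_k^{4-q}$ in V1 and $r_k^{3-q}$ in V2. In both cases it is at most
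$C\eps^{-a}$, and \eqref{weights} applies.

\emph{Degrees one and two.} The quotient $\phi_1^r(x)/r$ does not depend on $r$,
and $\phi_2^r(x)/r^2$ is nonincreasing in $r$. To see the latter, let $d$ attain
$\phi_2^r(x)$. Then $\nabla f(x)^Td\le0$, since $-d$ would otherwise be better.
Hence $\Dt_2(x,td)\ge t^2\Dt_2(x,d)$ for $t\in[0,1]$.

Split $\calR$ into maximal blocks of consecutive indices. Consider a block that
contains a tested iteration of degree at most two. Let $k$ be the first such
iteration, let $j=j_k$, and let $l$ be the last index of the block. From iteration
$k$ to iteration $l+1$, the iterate is fixed and the radius decreases. By the
previous paragraph, the degree remains $j$ and $m_i/r_i^j$ is nondecreasing in $i$.
Put $G=m_l/r_l^j$. Then \eqref{mlow}, Lemma~\ref{reject} and a geometric sum give
\begin{equation}\label{block}
c\,\eps\le G\le Cr_l,\qquad \sum_{i=k}^l m_i\le CGr_k^j .
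\end{equation}
If $l=T-1$, which happens for at most one block, this sum is at most $C$.
Otherwise $l+1\in\calS\cup\calI$ and $m_{l+1}\ge G(r_l/\gamma)^j\ge cG^{j+1}$.
Different blocks have different indices $k$ and different indices $l+1$. In view of
\eqref{weights} and \eqref{block}, it thus suffices to prove that
\begin{equation}\label{young}
Gr_k^j\le C\eps^{-a}\big(G^{j+1}+\omega_k\big).
\end{equation}
In V2, iteration $k$ passed the size test, so $G\ge\zeta r_k$ and \eqref{young}
holds. In V1 there are three cases.
\begin{itemize}
\item If $q\le2$, Young's inequality gives
$\eps^{j/(j+1)}Gr_k^j\le G^{j+1}+\eps r_k^{j+1}\le G^{j+1}+\omega_k$, and
$j/(j+1)\le q/(q+1)=a$.
\item If $q\ge3$ and $j\le a$, then $Gr_k^j\le G\le C\eps^{-j}G^{j+1}$ by
\eqref{block}.
\item Otherwise $j=2$, $q\in\{3,4\}$ and $a=1$. Then
$Gr_k^2\le G^2+r_k^4\le C\eps^{-1}(G^3+\omega_k)$.\qedhere
\end{itemize}
\end{proof}

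\subsection{Bounding the expected number of iterations}

\begin{theorem}\label{upper}
Consider V1, V2 or V3, with $a$ as in Table~\ref{tab}. There are $c,C>0$, depending
only on $q,\eta,\gamma,\zeta,\tau$ and $L$, such that AS.1, AS.2 and AS.N with
$\mu\le c\,\eps^a$ imply
\[
\E[N_\eps]\le C\,\big(1+f(x_0)-\flow\big)\,\eps^{-(q+1)}.
\]
\end{theorem}

\begin{proof}
Take $T=\min[N_\eps,K]$ for an integer $K$, and put
\[
\Gamma=1+f(x_0)-\flow,\qquad W=\E\sum_{k\in\calT}m_k,\qquad
V=\E\sum_{k\in\calS}m_k .
\]
These are finite because $\|x_k-x_0\|\le K$. Both $m_k$ and the event
$\{k\in\calT\}$ are $\calA_k$-measurable, so $\E\sum_{k\in\calI}m_k\le\mu W/\tau$.
At a successful iteration,
\[
f(x_k)-f(x_{k+1})\ge(\eta-Z_k)m_k\ge(\eta-\tau)m_k-m_k|Z_k|\one_{\{|Z_k|>\tau\}} .
\]
Summing and taking expectations yields $(\eta-\tau)V\le\Gamma+\mu W$.
Lemma~\ref{amort} then gives $W\le C\eps^{-a}(\Gamma+\mu W)$. If $\mu\eps^{-a}$ is
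small enough, it follows that $\mu W\le\Gamma$, and hence that $V\le C\Gamma$.

We now count iterations. Lemma~\ref{reject} gives $\omega_k\ge c\,\eps^{q+1}$ on
$\calR$, so \eqref{weights} implies $\E|\calR|\le C\Gamma\eps^{-(q+1)}$. There are
at most $|\calR|+|\calI|$ unsuccessful iterations. Because $r_0=1$ is the largest
radius, the same bound holds for successful iterations with $r_k<1$. A successful
iteration with $r_k=1$ has $m_k\ge c\,\eps$. Therefore
\[
\E[T]\le2\,\E|\calR|+2\,\E|\calI|+C\eps^{-1}V
\le C\Gamma\eps^{-(q+1)}+\frac{2\mu}{\tau}\,\E[T].
\]
We may assume that $\mu\le\tau/4$. The result follows by letting $K\to\infty$.
\end{proof}

\section{Divergence above the threshold}\label{s:lower}

Each example repeatedly offers the algorithm an uphill step. Rejecting it leads to
a small loss of height, after which the same offer is made again. Accepting it by
mistake leads to a much larger gain, which is kept. By analogy with mechanisms that
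turn noise into directed motion, we call such a function a ratchet. Throughout this
section, $\beta\in(0,1]$ is fixed.

\subsection{Ratchets}

As in the slow-convergence examples of \cite{CGT18}, we prescribe the function near
the points that the algorithm will see, called \emph{nodes}, and interpolate. We use
an elementary form of Whitney's construction \cite{Whit}, proved in the appendix.

\begin{lemma}\label{glue}
Let $B\in C^\infty(\R^n)$ satisfy $\|\nabla^iB\|\le C_0$ for $1\le i\le q+1$.
Suppose that the nodes $z$ are the centres of disjoint open balls with radii
$R_z\le1$, where $\inf_zR_z>0$. Suppose also that, on the ball of $z$, a smooth
function $P_z$ satisfies
\begin{equation}\label{compat}
\|\nabla^i(P_z-B)\|\le C_0R_z^{q+1-i}\qquad(0\le i\le q+1).
\end{equation}
Then there are $F,f\in C^\infty(\R^n)$ and $L=L(C_0,q,n)$ with the following
properties.
\begin{enumerate}
\item[(i)] $F=P_z$ near $z$, $F$ lies between $B$ and $P_z$ on the ball of $z$, and
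$F=B$ elsewhere.
\item[(ii)] The derivatives of $F$ and $f$ of orders $1$ to $q+1$ are bounded by
$L$, and $f\ge-L$.
\item[(iii)] If $F(x)\ge-2$, then $f=F$ on the closed unit ball centred at $x$.
\end{enumerate}
\end{lemma}

We call $f$ the \emph{truncation} of $F$. It satisfies AS.1 and AS.2.

\begin{definition}
Let $M\ge1$ and $h_+,h_-\in(0,1]$. A function $F$ as above with $F(0)=0$, together
with a set of states called \emph{gates}, is an \emph{$(h_+,h_-)$-ratchet with
margin $M$} if the following holds. Consider any run of the algorithm on $F$ from
$x_0=0$ in which $|Z_k|\le M-1$ at all states other than gates. Then
\begin{enumerate}
\item[(a)] a gate is reached without leaving $x_0$, and no state of the run is
optimal;
\item[(b)] an iteration at a gate is tested, and its true ratio lies in $[-\beta,0)$;
\item[(c)] after a gate $(x,r)$, the run reaches another gate $(x',r')$, and all
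iterates up to and including $x'$ have value at least $F(x)-h_-$. If the iteration at
$(x,r)$ is successful, then $F(x')\ge F(x)+h_+$.
\end{enumerate}
\end{definition}

We say that a run \emph{diverges} if $N_\eps=\infty$ and $f(x_k)\to+\infty$. The
next lemma is the classical exponential estimate for a ruin probability.

\begin{lemma}\label{ruin}
Apply the algorithm to the truncation of an $(h_+,h_-)$-ratchet with margin $M$.
Suppose that $|Z_k|\le M-1$ away from gates, and that
$\prob[Z_k\ge\eta+\beta\mid\calA_k]\ge p$ at gates, where $p\ge4h_-/h_+$. Then the
run diverges with probability at least $1-1/e$.
\end{lemma}

\begin{proof}
Let $Y_0=0,Y_1,\ldots$ be the objective values at the successive gates, and let
$i_*$ be the first $i$ with $Y_i\le-1$. Up to gate $i_*$, all iterates have value at
least $-2$, so the run is also a run on $F$. By (b), an iteration at a gate is
successful with conditional probability at least $p$. For $i<i_*$, (c) therefore
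bounds the conditional expectation of $e^{-(Y_{i+1}-Y_i)/h_+}$ by
\[
pe^{-1}+(1-p)e^{p/4}\le1-p(1-e^{-1})+p/2\le1-p/8 .
\]
Thus $e^{-Y_i/h_+}$, stopped at $i_*$, is a nonnegative supermartingale, and
$\prob[i_*<\infty]\le e^{-1/h_+}\le1/e$. Moreover,
$\E[e^{-Y_i/h_+}\one_{\{i_*\ge i\}}]\le(1-p/8)^i$ is summable. Hence
$Y_i\to+\infty$ almost surely on $\{i_*=\infty\}$, and (a) and (c) conclude.
\end{proof}

In what follows, $\Theta$ is a fixed smooth nondecreasing function that vanishes
near $0$ and satisfies $\Theta(t+1)=\Theta(t)+1$.

\subsection{An example for orders one and two}

In the first example the radius shrinks after a rejection, and then grows back
along a very gentle slope. The construction is valid for every $q$, and is optimal
for $q\le2$.

\begin{lemma}\label{ex1}
Let $q\ge1$, $M\ge1$ and $M\eps\le c$. Then V1 has a ratchet on $\R^2$ with margin
$M$ such that $L\le C$ and
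\[
h_-/h_+\le CM(M\eps)^{q/(q+1)} .
\]
\end{lemma}

\begin{proof}
Put $\delta_i=\gamma^{-i}$, and choose $\rr=\delta_K$ such that
$\rr^{\,q+1}\le M\eps<(\gamma\rr)^{q+1}$. If $M\eps$ is small enough, then $K\ge2$
and $M\eps\le\rr$. Let
\[
G=\rr/M\ge\eps,\qquad b=\eps\,\rr^{\,q}/(2\,q!),
\]
and, for $0\le i\le K-1$, let
\[
y_i=\rr e_1+\Big(\sum_{l=i+1}^{K-1}\delta_l\Big)e_2,\qquad
c_i=2\rr^{\,q+1}+2M\eps\sum_{l=i+1}^{K-1}\delta_l^q .
\]
Set $h_+=\beta G$ and $h_-=c_0\le CM\eps$. Their quotient is as claimed.

\emph{Construction.} The basic nodes are the following, where $1\le i\le K-1$ and
$(t,g)$ is the displacement from the node.
\[
\begin{array}{c|c|c}
\text{node }z&\text{scale}&P_z\\ \hline
0&\rr&-bt-Gt^q\\
\delta_ie_1&\delta_i&2\rr\,\delta_i^q\\
y_i&\delta_i&-c_i-2\eps\,\delta_i^{q-1}g
\end{array}
\]
For each $(n_1,n_2)\in\Z^2$, translate these nodes by the lattice point
$n_1e_1+n_2y_0$, and add $n_1h_+-n_2h_-$ to their functions. The distance from a
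node to any other is at least $c$ times its scale (see the appendix). We may thus
take $R_z$ to be a small constant times the scale. Define
\[
B(\xi_1e_1+\xi_2y_0)=h_+\Theta(\xi_1)-h_-\Theta(\xi_2).
\]
The second coordinate of $y_0$ lies in $[1/\gamma,1/(\gamma-1)]$, so the derivatives
of $B$ of orders $1$ to $q+1$ are bounded by $C$. Since $B$ vanishes near $0$,
Taylor's theorem gives $\|\nabla^iB(x)\|\le C\|x\|^{q+1-i}$ for $0\le i\le q+1$.
Each basic node satisfies $\|z\|\le CR_z$, so this bound is at most $CR_z^{q+1-i}$ on
its ball. The derivatives of $P_z$ obey the same bound, because $b\le\rr^{\,q}$,
$G\le\rr$ and $\eps\le M\eps\le\rr\le\delta_i$. This proves \eqref{compat} for the
basic nodes, and by translation for all nodes. Let $F$ be given by
Lemma~\ref{glue}. The gates are the lattice points, with radius one.

\emph{The run.} By periodicity, it suffices to start from $(0,1)$. Consider the state
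$(0,\delta)$ with $\rr\le\delta\le1$. For $j<q$, the value $\phi_j^\delta=b\delta$
does not satisfy \eqref{degree}. The degree is therefore $q$, the unique step is
$\delta e_1$, and the predicted decrease is
$b\delta+G\delta^q\in(G\delta^q,2G\delta^q]$. As $G\ge\eps$, the state is not
optimal.

For $\delta=1$ the true ratio is $-\beta G/(b+G)$. A success leads to the gate
$(e_1,1)$, which is higher by $h_+$. After a rejection, the radii
$\delta_1,\ldots,\delta_{K-1}$ give true ratios at most $-M$, and these steps are
rejected too. The radius $\rr$ gives a true ratio at least $M$, so the algorithm
moves to $(y_{K-1},\delta_{K-1})$.

At $(y_i,\delta_i)$ with $i\ge1$, the models of all degrees coincide. The step is
$\delta_ie_2$ and the predicted decrease is $2\eps\delta_i^q$, so the state is not
optimal. The true ratio is $M$, and the next state is $(y_{i-1},\delta_{i-1})$. The
run thus descends to the gate $(y_0,1)$, where $F=-h_-$.
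\end{proof}

\subsection{An example for order three}

Unlike a quadratic model, a cubic model can predict a decrease of order one at some
radius and almost none at the next smaller radius.

\begin{lemma}\label{ex2}
Let $q=3$ and $\eps\le c$. Then V1 has a ratchet on $\R^2$ with margin one such that
$L\le C$ and $h_-/h_+\le C\eps$.
\end{lemma}

\begin{proof}
Let $A=\frac12(1+1/\gamma)$ and $b=\eps/4$, with $\eps$ so small that $b<1-A$. Put
$h_+=\beta(1-A)$ and $h_-=b/\gamma$. The nodes are the points of
$\Z\times\gamma^{-1}\Z$, and the gates are the nodes with radius one. Take
$B(u,v)=h_+u-bv$, $R_z=1/(2\gamma)$ and
\[
P_z\big(z+(t,g)\big)=B(z)+At^2-t^3-bg(1-t^2).
\]
Lemma~\ref{glue} applies with $C_0\le C$.

At a gate, $\phi_1^1=\phi_2^1=b$, so the degree is three. On the unit disc,
\[
\Dt_3=t^3-At^2+bg(1-t^2)\le(1-A)t^2+b(1-t^2)\le1-A,
\]
with equality throughout only at $e_1$. The step is therefore $e_1$ and the true
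ratio is $-\beta$. A success leads to a gate that is higher by $h_+$.

After a rejection the radius is $1/\gamma$. We then have $\Dt_3=bg-t^2(A-t+bg)$,
where $A-t+bg\ge1-A-b>0$. For every degree, the unique step is $e_2/\gamma$. Its
true ratio is one, and it leads to a gate that is lower by $h_-$. Neither state is
optimal, because $1-A>\eps/6$ and $b/\gamma>\eps/(6\gamma^3)$.
\end{proof}

\subsection{An example for orders four and higher}

The last example works at radii of order $\eps$, where the size test offers no
protection. A mistake at degree three gains about $\eps^4$, and a correct step of
degree $q$ loses about $\eps^{q+1}$. Lemma~\ref{glue} alone cannot create such a
gain over such a short distance, so we place it in the background function. This
function has two parallel valleys. Whenever the iterate has crossed to the higher
one, it travels along it while the other valley rises above it.

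\begin{lemma}\label{ex3}
Let $q\ge4$ and $\eps\le c$. Then V1 and V2 have a ratchet on $\R^3$ with margin one
such that $L\le C$ and $h_-/h_+\le C\eps^{q-3}$.
\end{lemma}

\begin{proof}
Put
\[
\lambda=\min\Big[\frac{(1-1/\gamma)^2}{10},\frac{\eta}{20},\frac\beta2\Big],
\qquad \kappa=\min\Big[1,\frac1{7\zeta}\Big].
\]
Let $r$ be the power of $1/\gamma$ in $(\kappa\eps/\gamma,\kappa\eps]$, and let
$\rr=r/\gamma$. Define $A$, $H$ and $b$ by
\begin{equation}\label{Adef}
\frac{Ar}{\gamma}=\frac{\eps}{6(1+\nu)},\qquad H=\lambda Ar^4,\qquad
b=\eps(2r)^{q-1}.
\end{equation}
Then $c\le A\le C$ and $b=\calO(r^q)$. Let $Y$ be a multiple of $\rr$ in
$[\lambda/240,\lambda/120]$. Since $H\ge\lambda\eps r^3/7$ and $b\le8\eps r^3$, we
have $bY\le H/2$. Set $h_+=H/2$ and $h_-=b\rr$. Their quotient is as claimed.

\emph{Construction.} We use coordinates $(u,v,w)$. The valleys are $u=0$ and $u=r$.
Their heights $\alpha_0$ and $\alpha_1$ are defined, for $i\in\Z$ and
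$iY\le w\le(i+1)Y$, by
\[
\alpha_{i\bmod2}(w)=iH+2H\,\Theta(w/Y-i),\qquad
\alpha_{(i+1)\bmod2}(w)=(i+1)H .
\]
These functions are smooth, and constant near each multiple of $Y$. They satisfy
$|\alpha_1-\alpha_0|\le H$, and their derivatives of orders $1$ to $q+1$ are
$\calO(H)$. Let $Q(y)=3y^2-2y^3$, and let $\chi_0$ be a fixed smooth function with
compact support, equal to one on $[-2,2]$. Define
\[
B(u,v,w)=\alpha_0(w)-b(v+w)
+\chi_0(u)\Big[Au^2(r-u)^2+\big(\alpha_1(w)-\alpha_0(w)\big)Q(u/r)\Big].
\]
As $H/r^3=\calO(r)$, the derivatives of $B$ of orders $1$ to $q+1$ are bounded by $C$.

Put $u_i=r\,(i\bmod2)$. For $i\in\Z$ and $v\in\rr\Z$, the \emph{lower nodes} are the
points $(u_i,v,iY)$. The \emph{transit nodes} are the points $(u_{i+1},v,w)$ with
$w\in\rr\Z$ and $iY\le w<(i+1)Y$. The gates are the lower nodes with radius $r$.

At a node $z=(u_z,v_z,w_z)$, write a displacement as $d=(t,v',w')$, where $t$ is
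measured towards the other valley. Let $g=v'$ at lower nodes and $g=w'$ at transit
nodes. Take $R_z=\rr/2$ and
\[
P_z(z+d)=B(z+d)+b(v'+w')-bg\,(1-t^2/r^2).
\]
On the ball of $z$, the $i$-th derivative of $P_z-B$ is $\calO(b\,r^{1-i})$, which
gives \eqref{compat}. Lemma~\ref{glue} provides $F$, with $F=B$ at the nodes and
$F-B=\calO(br)$ everywhere.

\emph{The models.} The height of the valley containing $z$ is constant near $w_z$.
Let $D(w)$ be the height of the other valley minus this one. Using
$Q(1-y)=1-Q(y)$, we obtain for small $d$ that
\begin{equation}\label{local}
F(z)-F(z+d)=bg\Big(1-\frac{t^2}{r^2}\Big)
-t^2\Big[A(r-t)^2+D(w_z+w')\Big(\frac3{r^2}-\frac{2t}{r^3}\Big)\Big].
\end{equation}
Here $|D|\le\lambda Ar^4$, while $b$ and the derivatives of $D$ are $\calO(r^4)$.
Truncating the expansion of \eqref{local} gives, for $\|d\|\le\delta\le1$ and small
$\eps$,
\begin{align}
\Dt_1&=bg,\qquad \Dt_2=bg-t^2(Ar^2+E_2), & |E_2|&\le3\lambda Ar^2,\label{t2}\\
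\Dt_3&=bg+t^2(2Art-Ar^2+E_3), & |E_3|&\le6\lambda Ar\max[r,\delta],\label{t3}\\
\Dt_j&=bg-t^2\big(A(r-t)^2+E_j\big)\quad(j\ge4), &
|E_j|&\le6\lambda Ar^2\ \text{ if }\delta\le r.\label{t4}
\end{align}
Indeed, $D(w_z)$ contributes at most $\lambda Ar(3r+2\delta)$ to $E_3$ and $E_j$, and
the remaining terms are $\calO(r^2\delta)$ in the stated ranges. By \eqref{t2},
$\phi_1^\delta=\phi_2^\delta=b\delta$, so degrees one and two are never selected when
$\delta\ge\rr$. By \eqref{Adef}, the test \eqref{degree} for degree three reads
$\phi_3^\delta>Ar\delta^3/\gamma$.

\emph{(i) Any node, with radius $\rr$.} By \eqref{t3},
\[
\phi_3^{\rr}\le b\rr+Ar^2\rr^{\,2}\max[0,\,2/\gamma-1+6\lambda]
<Ar^2\rr^{\,2}/\gamma^2=Ar\rr^{\,3}/\gamma,
\]
since $6\lambda<(1-1/\gamma)^2$ and $b\rr=\calO(r^5)$. The same inequality on
$\lambda$ makes the bracket in \eqref{t4} positive. For $j\ge4$ we thus have
$\phi_j^{\rr}=b\rr=\calO(\eps^{q+1})$, attained only at $g=\rr$. Hence the degree is
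$q$, and the step leads to the next node in the direction of $g$. Its true ratio is
one, and $b\rr\ge\eps\rr^{\,q}\ge\zeta\rr^{\,q+1}$. The iteration is successful in
both variants, and the radius becomes $r$.

\emph{(ii) Any node, with radius $\delta\in[r,1]$.} Taking $t=\delta$ in \eqref{t3}
gives
\begin{equation}\label{phi3}
\phi_3^\delta\ge(2-r/\delta-6\lambda)Ar\delta^3\ge(1-6\lambda)Ar\delta^3
>Ar\delta^3/\gamma,
\end{equation}
so the degree is three. To bound the true decrease, note that
\[
y^2(1-y)^2-\lambda|Q(y)|\ge-5\lambda\qquad(y\in\R),
\]
because $|Q|\le5$ on $[-1,2]$ and $|Q(y)|\le3y^2(1-y)^2$ elsewhere. For every
$\|d\|\le\delta$, it follows that
\[
F(z)-F(z+d)\le5H+\calO(H\delta+b\delta)\le6\lambda Ar\delta^3 .
\]
The true ratio is at most $6\lambda/(1-6\lambda)<\eta$, whichever maximizer is
chosen. Unless the state is a gate, the iteration is unsuccessful.

\emph{(iii) A gate.} Here $D=H$ near $w_z$. For $\|d\|\le r$, \eqref{local} gives
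\[
\Dt_3=bg\Big(1-\frac{t^2}{r^2}\Big)+Art^2\big[2(1+\lambda)t-(1+3\lambda)r\big]
\le br\Big(1-\frac{t^2}{r^2}\Big)+(1-\lambda)Ar^4\,\frac{t^2}{r^2}.
\]
As $br<(1-\lambda)Ar^4$, the unique maximizer is $t=r$. It leads to the transit node
opposite $z$, which is higher by $H$. The true ratio is
$-\lambda/(1-\lambda)\in[-\beta,0)$. By \eqref{Adef} and \eqref{phi3}, the predicted
decrease exceeds $\eps r^3/7\ge\zeta r^4$, so the iteration is tested in both
variants.

\emph{The run.} None of these states is optimal. If $\delta\le2r$, taking $t=0$ gives
$\phi_q^\delta\ge b\delta\ge\eps\delta^q$. If $\delta>2r$, then \eqref{phi3} and
$\nu\le1/6$ give $\phi_3^\delta\ge\frac65Ar\delta^3>\eps\delta^3/6$.

The origin is a lower node, and by (ii) the radius falls there from $1$ to $r$. After
a rejection at a gate, (i) leads to another gate, lower by $h_-$. After a success at
the gate $(u_i,v,iY)$, (ii) and (i) carry the iterate through the transit nodes to
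$(u_{i+1},v,(i+1)Y)$. It arrives there with radius $r$, and so at a gate. The
objective has first risen by $H$ and then decreased monotonically by $bY\le H/2$.
\end{proof}

We can now state the counterpart of Theorem~\ref{upper}.

\begin{theorem}\label{lower}
Consider V1 with $q\ge1$ or V2 with $q\ge4$, and let $a>0$ be as in
Table~\ref{tab}. There are $\eps_0,C,L>0$, depending only on
$q,\eta,\gamma,\zeta$ and $\beta$, with the following property. For every
$\eps\le\eps_0$ there are
\begin{itemize}
\item a function $f\in C^\infty(\R^n)$ satisfying AS.1 and AS.2 with
$f(x_0)-\flow\le L$, where $n=2$ if $q\le3$ and $n=3$ otherwise, and
\item a set of states, called gates,
\end{itemize}
such that
\[
\prob\big[N_\eps=\infty\text{ and }f(x_k)\to+\infty\big]\ge1-1/e
\]
whenever $\prob[Z_k\ge\eta+\beta\mid\calA_k]\ge C\eps^a$ at gates and $Z_k=0$
elsewhere. In particular, this happens for symmetric errors with $|Z_k|\le2$ and
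$\prob[Z_k\ne0\mid\calA_k]\le2C\eps^a$, which satisfy AS.N with $\mu=4C\eps^a$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{ruin} with Lemma~\ref{ex1} (for $q\le2$, with $M=1$),
Lemma~\ref{ex2} (for $q=3$) or Lemma~\ref{ex3} (for $q\ge4$). For the last claim, let
$Z_k$ take each of the values $\pm2$ with probability $C\eps^a$ at gates, and be zero
otherwise.
\end{proof}

\section{The impact of specific noise distributions}\label{s:noise}

\subsection{Errors with bounded variance and Gaussian errors}

If $\E[Z_k^2\mid\calA_k]\le\sigma^2$, then AS.N holds with $\mu=\sigma^2/\tau$. The
errors at the end of Theorem~\ref{lower} have variance $\calO(\eps^a)$. When $a>0$,
the critical relative variance is therefore also of order $\eps^a$. For Gaussian
errors it is of order $1/\log(1/\eps)$, and the leading constant can be identified.

\begin{corollary}\label{gauss}
Consider V1 with $q\ge1$ or V2 with $q\ge4$, and suppose that $\eta\le1/2$. Fix
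$\kappa>0$. Consider errors that are, conditionally on $\calA_k$, centred Gaussian
with a variance (possibly zero) at most $\sigma^2=1/(\kappa\log(1/\eps))$. For
sufficiently small $\eps$,
\begin{enumerate}
\item[(i)] if $\kappa>2a/\eta^2$, the bound of Theorem~\ref{upper} holds for all such
errors under AS.1 and AS.2;
\item[(ii)] if $\kappa<2a/\eta^2$, the divergence of Theorem~\ref{lower} occurs for
some such errors.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), choose $\tau<\eta$ with $\kappa\tau^2/2>a$. Then AS.N holds with
$\mu=\sigma e^{-\tau^2/(2\sigma^2)}=o(\eps^a)$. For (ii), choose $\beta\in(0,1]$ with
$\kappa(\eta+\beta)^2/2<a$. Use variance $\sigma^2$ at gates and zero elsewhere. At a
gate, $Z_k\ge\eta+\beta$ has probability
$\eps^{\kappa(\eta+\beta)^2/2+o(1)}\ge C\eps^a$.
\end{proof}

These errors depend on the state. Such dependence is not needed for V1 to fail.

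\begin{theorem}\label{iid}
Consider V1, and let each $Z_k$ be a copy of a random variable $Z$, independent of
$\calA_k$.
\begin{enumerate}
\item[(i)] Suppose that $Z$ is bounded and $\prob[Z>\eta]>0$. Then there are
$\eps_0>0$ and a single $f\in C^\infty(\R^2)$, satisfying AS.2 and, for every $q$,
AS.1, with the following property. For all $q\ge1$ and $\eps\le\eps_0$, with
probability at least $1-1/e$, the run diverges and $\|\nabla f(x_k)\|>\eps_0$ for all
$k$.
\item[(ii)] Suppose that $Z\sim N(0,\sigma^2)$ with $\sigma>0$, and let $q\ge1$. There
is $c_\sigma>0$ such that, for every sufficiently small $\eps$, some
$f\in C^\infty(\R^2)$ gives
\[
\prob\Big[N_\eps\ge\exp\big(c_\sigma\,\eps^{-2q/(2q+1)}\big)\Big]\ge1/2 .
\]
This function satisfies AS.1 and AS.2, with $L$ and $f(x_0)-\flow$ bounded
independently of $\eps$ and $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\beta$ such that $p=\prob[Z\ge\eta+\beta]>0$, and $M$ such that
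$|Z|\le M-1$. Apply Lemma~\ref{ex1} with $q=1$ and a tolerance $\eps_0$ so small that
$4h_-/h_+\le p$, and then apply Lemma~\ref{ruin}. The function $F$ is the sum of a
linear function and a smooth doubly periodic one. Hence each derivative of its
truncation is bounded. On the diverging runs given by that lemma, $f$ is affine near
every iterate, with gradient norm larger than $\eps_0$. These runs are therefore the
same for all $q$ and all $\eps\le\eps_0$.

(ii) Take $\beta=1$, $p=\prob[Z\ge2]$ and $M=c'\eps^{-q/(2q+1)}$. If $c'$ is small
enough in terms of $p$, Lemma~\ref{ex1} gives $4h_-/h_+\le p$ for small $\eps$.
Modify the errors by replacing $Z_k$ with zero when the state is not a gate and
$|Z_k|>M-1$. Lemma~\ref{ruin} applies to the modified run, and the two runs agree
until the first replacement. For every integer $T$, this gives
\[
\prob[N_\eps<T]\le1/e+2T\exp\big(-(M-1)^2/(2\sigma^2)\big).
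\]
It remains to take $T=\lceil\exp((M-1)^2/(4\sigma^2))\rceil$.
\end{proof}

The condition $\prob[Z>\eta]>0$ in (i) cannot be dropped, because $f(x_k)$ is
nonincreasing when $Z\le\eta$. Since the Hessian vanishes at the iterates, (i) also
applies to the trust-region Newton method with the same acceptance and radius rules.

\subsection{Divergence under subsampling}

We finally turn to finite sums, with one batch used at both $x_k$ and $x_k+s_k$ as in
\cite[Section~4.2]{BGMT}. We draw indices independently and uniformly, with
replacement. The natural way to obtain a relative error of size $\sigma$ is then the
batch size
\begin{equation}\label{batch}
n_k=\big\lceil(\sigma m_k)^{-2}\big\rceil .
\end{equation}

\begin{theorem}\label{sub}
Consider V1 with $q=1$. There is $L>0$ such that, for every $\sigma>0$ and every
sufficiently small $\eps$, there are $f_1,f_2\in C^\infty(\R^2)$ with the following
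properties. Their gradients and Hessians are bounded by $L$, and
$f=\frac12(f_1+f_2)$ satisfies $f(x_0)-\flow\le L$. If the decrease in $f$ is
estimated with the batch sizes \eqref{batch}, then
\begin{equation}\label{hoeff}
\prob[\pm Z_k>t\mid\calA_k]\le e^{-t^2/(2\sigma^2)}\qquad(t>0,\ k<N_\eps),
\end{equation}
and yet the run diverges with probability at least $1-1/e$.
\end{theorem}

\begin{proof}
Let $f$ be the truncated ratchet of Lemma~\ref{ex1} for $q=M=\beta=1$. Apply
Lemma~\ref{glue} again to the same nodes, with the background
$\sin^2(\pi\Theta(\xi_1)/2)$, and with $P_z=n_1\bmod2$ at the nodes attached to the
lattice point $n_1e_1+n_2y_0$. This background equals $n_1\bmod2$ near that point, so
\eqref{compat} follows as in Lemma~\ref{ex1}. Before truncation, we obtain a function
$\psi:\R^2\to[0,1]$ whose gradient and Hessian are bounded by $C$. Put
$f_1=f+\psi$ and $f_2=f-\psi$.

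The estimation error is $\psi(x_k)-\psi(x_k+s_k)$ times the mean of $n_k$ independent
random signs. Hoeffding's inequality gives \eqref{hoeff}. Along the runs described in
Lemma~\ref{ex1}, the difference of the values of $\psi$ is $\pm1$ at gates and zero at
all other states. The predicted decrease $b+G$ is the same at all gates, and it tends
to zero with $\eps$. By the central limit theorem, the law of $Z_k$ at a gate
converges to $N(0,\sigma^2)$. The probability that $Z_k\ge2$ at a gate thus stays
bounded away from zero, while $h_-/h_+\to0$. Lemma~\ref{ruin} concludes.
\end{proof}

Since $\nabla\psi$ vanishes at the nodes, subsampled gradients would be exact along
these diverging runs, whatever their batch size.

By \eqref{hoeff}, the first two parts of AS.3 in \cite{BGMT} hold in this example,
with probabilities as close to one as desired. The absolute error $Z_km_k$ has the
tail bound $e^{-t^2/(2\sigma^2m_k^2)}$, which is determined before iteration $k$
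because the gradient is exact. Its integral over $t>0$ is $\sigma m_k\sqrt{\pi/2}$,
and this is at most $\eta m_k$ if $\sigma\le\eta/2$. The hypotheses of
\cite[Theorem~2.3]{BGMT} then hold at every iteration. Its conclusion
\eqref{signcond} nevertheless fails at $k=0$: a success has positive probability,
requires $Z_0>\eta\ge2\nu$, and increases $f$. The gap in that proof is the step which
bounds the mean positive part of the error, conditioned on a successful and inaccurate
iteration, by its mean without this conditioning.

\section{Conclusions and perspectives}\label{s:concl}

For \TR\ in the setting of Section~\ref{s:alg}, the hypothesis \eqref{signcond} can be
replaced by a bound $c\,\eps^a$ on the tail expectation of the relative error. Up to
the constant, no larger bound will do, since the worst-case expected number of
iterations passes from $\calO(\eps^{-(q+1)})$ to infinity within a constant factor of
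the noise level. Up to order three, a size test makes a small constant noise level
admissible. From order four on it does not, because rejected cubic steps can outweigh
accepted steps of higher degree. A size test together with a fixed degree works at
every order.

Our examples remain valid for any class of derivative estimates that includes exact
ones. Theorem~\ref{upper}, however, is proved only for exact derivatives, and the
thresholds for models that are accurate only with a fixed probability remain open. We
also do not know whether the exponents of Table~\ref{tab} are attained at every order
by identically distributed errors, or by convex objectives.

\appendix
\section*{Appendix: remaining proofs}

\begin{proof}[Proof of Lemma~\ref{glue}]
Fix a smooth $\chi:\R^n\to[0,1]$ that equals one near $0$ and has compact support in
the open unit ball. Put
\[
F(x)=B(x)+\sum_z\chi\Big(\frac{x-z}{R_z}\Big)\big(P_z(x)-B(x)\big).
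\]
The sum is locally finite and its terms have disjoint supports, so $F$ is smooth and
(i) holds. By Leibniz' rule and \eqref{compat}, the $i$-th derivative of each term is
bounded by a constant times $R_z^{q+1-i}\le1$, for $i\le q+1$. The derivatives of $F$
of orders $1$ to $q+1$ are thus bounded by some $C_1=C_1(C_0,q,n)$.

Let $\Lambda$ be a smooth nondecreasing function with $\Lambda(t)=t$ for
$t\ge-C_1-3$ and $\Lambda(t)=-C_1-4$ for $t\le-C_1-5$. Put $f=\Lambda\circ F$. The
chain rule gives (ii). If $F(x)\ge-2$, then $F\ge-C_1-2$ on the unit ball centred at
$x$, which gives (iii).
\end{proof}

\begin{proof}[Separation of the nodes in Lemma~\ref{ex1}]
The nodes lie on horizontal lines. From one line of lattice points up to the next, the
gaps between consecutive lines are $\delta_{K-1},\ldots,\delta_1$. On the line through
the origin, the abscissae of the nodes modulo one are $0,\delta_K,\ldots,\delta_1$. Each
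of these nodes is thus at distance at least $c$ times its scale from the other nodes of
that line.

The nodes $0$ and $y_{K-1}=\delta_Ke_1$ have scale at most $\delta_{K-1}$, and are at
distance at least $\delta_{K-1}$ from every other line. For $1\le i\le K-2$, the line
of $y_i$ contains only the nodes $y_i+\Z e_1$, and is at distance at least
$\delta_i/\gamma$ from every other line.

Finally, consider $\delta_ie_1$ with $1\le i\le K-1$. Nodes strictly between its line
and the next line of lattice points above have abscissa $\delta_K$ modulo one. They are
therefore at distance at least $(1-1/\gamma)\delta_i$. All remaining nodes off its line
are at vertical distance at least $\delta_1$.
\end{proof}

\end{document}
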